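\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Laplace corrections for planar random fields]{Laplace corrections of every order for planar random fields in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

An algorithm is given for the higher-order Laplace approximation of an integral over a Markov random field. Suppose the field has $N$ sites on a planar graph and neighboring sites attract each other. Then the correction of any fixed order, and the corresponding corrections to all $N$ marginal distributions, can be computed in $N$ times a polylogarithmic number of operations. The accuracy and the condition number enter only through their logarithms. Nothing is assumed about the geometry of the sites or the decay of correlations. The result also holds for graphs of bounded degree with an excluded minor. Earlier methods for spatial fields took quadratic time for the first correction, and their exponent grew with the order. Neither planarity nor attraction can simply be dropped: on a grid with two layers, or on a planar graph with interactions of both signs, the corrections are as hard to compute as the number of cliques in a graph.

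Keywords: Laplace approximation, functional integral, Markov random field, Feynman diagram, planar graph, random spanning tree.

\section{Introduction}

There are two goals here. The first is to carry the fast evaluation of higher-order Laplace terms from a line to the plane, and from the first correction to all of them. The second is to find out which features of a model make this possible.

In a spatial mixed model, the likelihood is an integral over the value of a latent field at every site \cite{BYM,INLA}. The Laplace approximation replaces the integrand by a Gaussian. Its corrections $c_1,c_2,\dots$ are sums of diagrams, in which sparse tensors of derivatives are contracted with copies of the inverse Hessian \cite{SM}. Their accuracy in high dimension is studied in \cite{Ogden,KK}. Our concern is their cost, which is high because the inverse Hessian is a full matrix.

Tillinghast \cite{Till} showed that $c_1$ takes linear time for a Markov process. The hard part is his term IIIb, which couples every pair of time points. He noted that the method does not reach the other random fields handled by the INLA package. For a planar field, nested dissection factors the Hessian in $O(N^{3/2})$ operations \cite{LRT}, after which IIIb takes about $N^2$. The skewness corrections of INLA take $O(N^2\log N)$, and its authors expected little improvement from a general algorithm, since every site contributes to every marginal \cite{INLA}. Later corrections are worse. Already $c_2$ contains a sum over four sites with all six pairs coupled, and direct contraction of $c_k$ takes $N^{\Theta(k)}$ operations.

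We show that for planar fields with attractive interactions, the exponent of $N$ is one at every order. The inverse Hessian is cut into low-rank blocks along nested partitions of the sites, so that each cluster has few partners at each level. Any diagram can then be summed in a small number of passes from the finest level to the coarsest. The main work is to find the partitions, because the weights are arbitrary and there is no geometry to follow. We take the clusters to be pieces of a random spanning tree.

Matrices with such low-rank blocks are called hierarchical matrices \cite{Hack}. They are known to approximate the inverses of elliptic operators on regular meshes \cite{BH}, and there are related sparse factorizations \cite{SO}. The constants in those results depend on the contrast of the coefficients, unless the error is measured in special norms \cite{Beb}. We borrow several other ideas. Splitting the lines of a diagram by scale comes from renormalization theory \cite{GN}. Merging clusters while keeping their degrees bounded, and tabulating connected tuples of clusters, come from the work on twin-width \cite{GM,BKTW}. Our merges are modeled on topology trees \cite{Fred}, and the blocks are filled in by the peeling method of \cite{LLY}. The Appendix uses the link between determinants and loop-erased walks \cite{Fomin}, and a way of turning random routes into a clique minor from \cite{BLR,KL}.

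\section{METHODS}

\subsection{Random field setup}

Let $\Gamma$ be a graph on a set $V$ of $N$ sites. The integral of interest is
\[
M=\int_{\mathbb R^N}e^{-\ell(y)}\,d^Ny,\qquad
\ell(y)=\sum_{i\in V}\ell_i(y_i)+\sum_{ij\in\Gamma}\ell_{ij}(y_i,y_j).
\]
The minimizer $\hat y$ and the derivatives of $\ell$ there are taken as given. Write $H$ for the Hessian and $G=H^{-1}$. The off-diagonal entries of $H$ vanish outside the edges of $\Gamma$. We call $H$ \emph{attractive} if it is positive definite and these entries are nonpositive. The inverse of such a matrix has nonnegative entries.

For a matrix $A$, the submatrix with rows $I$ and columns $J$ is $A(I,J)$, and $A[I]=A(I,I)$. The norm $\|A\|$ is the spectral norm, and $\preceq$ is the positive semidefinite order. The letter $C$ stands for absolute constants. We count operations in exact real arithmetic, including random draws.

\subsection{Laplace approximation (all orders)}

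A tensor is \emph{local} if the indexes of each nonzero entry all lie in one site or in one edge of $\Gamma$. The derivative tensors of $\ell$ are local. A \emph{diagram} is a connected multigraph, with loops allowed, that has a local tensor at each node and one mode of that tensor for each incident line end. Its \emph{value} is found by putting $G$ on every line and summing over all indexes. The formal Laplace series is \cite{SM}
\begin{equation}\label{series}
\log M\sim-\ell(\hat y)+\frac N2\log(2\pi)-\frac12\log\det H+c_1+c_2+\cdots .
\end{equation}
Here $c_k$ is a sum over the diagrams with $k$ more lines than nodes and all degrees at least three. A node of degree $d$ carries the $d$th derivative of $\ell$. A diagram with $v$ nodes has coefficient $(-1)^v$ divided by its number of symmetries. There are $(2k)^{O(k)}$ such diagrams, each with at most $3k$ lines. For instance, if $T$ and $F$ are the third and fourth derivatives, then with repeated indexes summed,
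\[
c_1=-\tfrac18F_{abcd}G_{ab}G_{cd}
+\tfrac18G_{ab}T_{abc}G_{cd}T_{def}G_{ef}
+\tfrac1{12}T_{abc}G_{ad}G_{be}G_{cf}T_{def}.
\]
These are the terms IV, IIIa and IIIb of \cite{Till}.

Suppose one node, the root, carries a diagonal tensor with diagonal $g$. The value then has the form $\sum_i g_iv_i$, and we call $v_1,\dots,v_N$ the \emph{rooted values}. Each term in the Laplace series for the $j$th cumulant of $y_i-\hat y_i$ is a multiple of a rooted value $v_i$, with a root of degree $j$.

\subsection{Statement of results}

Suppose the eigenvalues of $H$ lie in $[1/\kappa,\kappa]$ and all tensor entries are at most $\kappa$ in absolute value. For $0<\epsilon<1/2$, put $L=\log(N\kappa/\epsilon)$.

\begin{theorem}\label{main}
Let $H$ be attractive. Let $\Gamma$ have maximum degree at most $\Delta$ and no $K_h$ minor, where $\Delta,h\ge3$. Alternatively, let $\Gamma$ be any planar graph, and put $\Delta=3$ and $h=5$. Then the value of a diagram with $q\ge1$ lines, or all $N$ of its rooted values, can be computed within $\epsilon$ in
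\[
N\,(q\Delta hL)^{O(q)}
\]
operations. The algorithm is randomized and succeeds with probability at least $1-1/N$.
\end{theorem}

The diagram itself need not be planar.

\begin{corollary}\label{cor}
Under the same assumptions, the series \eqref{series} through $c_k$ can be computed within $\epsilon$ in $N(k\Delta hL)^{O(k)}$ operations.
\end{corollary}

For a planar field with $\kappa$ and $1/\epsilon$ polynomial in $N$, the cost is $N\log^{O(k)}N$ at each fixed order. It remains $N^{1+o(1)}$ for $k=o(\log N/\log\log N)$.

\begin{theorem}\label{hard}
Consider either of the following classes:
\begin{enumerate}
\item[(i)] attractive $H$, with $\Gamma$ a square grid of two layers;
\item[(ii)] positive definite $H$, with $\Gamma$ planar and of maximum degree at most $5$.
\end{enumerate}
Suppose that on this class every $c_k$ can be computed within $\epsilon$ in $f(k)N^aL^{f(k)}$ operations, where $a$ does not depend on $k$. Then for every $s$, the $s$-cliques of an $n$-vertex graph can be counted in $O_s(n^{2a+3})$ operations.
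\end{theorem}

Counting cliques is $\#W[1]$-complete \cite{FG}, so an exponent independent of $s$ is not expected.

\subsection{A simplifying change of the matrix}\label{standard}

We use four published facts.

\begin{enumerate}
\item[(F1)] Let $A$ be attractive and diagonally dominant, with at most $N$ rows and with $n$ nonzero entries. With probability $1-N^{-10}$ one can construct a symmetric linear operator $Z$ with $\|Z-A^{-1}\|\le\zeta\|A^{-1}\|$, for any given $\zeta<1/2$. The construction, and each application of $Z$, take $n\log^{O(1)}N\,\log(1/\zeta)$ operations \cite{ST,KS}.
\item[(F2)] Give each spanning tree of a connected weighted graph a probability proportional to the product of its weights. If there are $n$ edges, this law can be sampled within total variation $\zeta$ in $O(n\log n\log(n/\zeta))$ operations \cite{ALOVV}.
\item[(F3)] A simple graph with no $K_h$ minor has average degree $O(h^2)$ \cite{Thom}.
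\item[(F4)] All first derivatives of an arithmetic straight-line program can be computed at a constant multiple of its cost \cite{BS}.
\end{enumerate}

An attractive, diagonally dominant matrix has the form $\cL+\diag(\chi)$, where $\cL$ is the Laplacian with edge weights $w_{ij}=-H_{ij}$ and $\chi\ge0$. It describes an electrical network in which $\chi_i$ is the conductance from $i$ to the ground. By Thomson's principle, $b^TGb$ is the least energy of a flow from the sources $b$ to the ground.

\begin{lemma}\label{minor}
Let $H^*$ be attractive and diagonally dominant, with inverse $G^*$. Suppose its graph is a minor of $\Gamma$, with branch sets $B_a$. For every $W>0$ there is an attractive, diagonally dominant $H$ on $\Gamma$, with conductances at most $\max(1,W,\|H^*\|)$, such that
\[
|G_{uv}-G^*_{ab}|\le 4N/W\qquad(u\in B_a,\ v\in B_b).
\]
\end{lemma}

\begin{proof}
Put weight $W$ on a spanning tree of each $B_a$. Put $w^*_{ab}$ on one edge from $B_a$ to $B_b$, and $\chi^*_a$ on one site of $B_a$. Other edges get weight zero, and unused sites get $\chi=1$.

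Take unit sources at $u$, at $v$, or at both. Contracting the branch sets cannot raise the least energy. Conversely, the optimal contracted flow is acyclic and has total size at most $2$. It therefore extends through the trees with at most $2$ on each tree edge, which adds at most $4N/W$ to the energy. Polarization gives the bound on $G_{uv}$.
\end{proof}

Say that the problem is in \emph{standard form} if $\Gamma$ is connected, has maximum degree at most $\Delta$ and has no $K_h$ minor, and
\[
H=\cL+\diag(\chi),\qquad \chi\ge0,\qquad \kappa^{-1}\Id\preceq H\preceq\Id,\qquad w_e\ge\kappa^{-1}\text{ on every edge}.
\]
We now reduce Theorem \ref{main} to this case. We may assume that $N$ exceeds an absolute constant. A diagram is a sum of at most $N^{2q}$ products, each with at most $2q+1$ factors bounded by $\kappa$. So it is enough to evaluate it with a matrix that is within $e^{-CqL}$ of $G$ in every entry.

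First we obtain diagonal dominance, by the method of \cite{AJSS}. If $d>0$ and $(H+t\Id)d\ge0$, then rescaling the variables by $d$ makes $H+t\Id$ diagonally dominant, and (F1) applies to it. For $t=N\kappa$ we can take $d=\mathbf 1$. The matrix $H+t\Id$ preconditions $H+\frac t2\Id$ within a factor of two. We can therefore solve $(H+\frac t2\Id)d=\mathbf 1$ with residual at most $1/2$ in each entry, and this gives the next $d$. Once $t\le1/\kappa$, the same step takes us to $t=0$. There are $O(L)$ steps, and the final $d$ has entries $e^{\pm O(L)}$. The scale factors are absorbed into the tensors.

Next, if $\Gamma$ is planar, replace each site by a path, attaching its edges in their cyclic order. The new graph is planar, with $O(N)$ sites and maximum degree $3$. Apply Lemma \ref{minor} with $W=e^{CqL}$, and move each tensor entry to a corresponding site or edge.

Finally, join the components of $\Gamma$ in a chain. This creates no cycle and raises $\Delta$ by at most $2$. Add $e^{-CqL}$ to every edge weight, and divide $H$ by an upper bound for its norm. For large enough constants, all these changes stay within the allowed error. The result is in standard form with $\log\kappa=O(qL)$, and its inverse is needed to accuracy $e^{-O(qL)}$.

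\section{The Block Structure and Its Use}

\subsection{Levels, active pairs, blocks}

Let $\cP_0,\dots,\cP_D$ be partitions of $V$. The sets in $\cP_t$ are the \emph{clusters} of level $t$. Level $0$ consists of single sites and level $D$ of $V$ alone. Each cluster of level $t+1$ is the union of one or two clusters of level $t$, and is called their parent. Write $[x]_t$ for the cluster of level $t$ containing $x$.

A \emph{block structure} of depth $D$, width $K$ and rank $r$ for a matrix $\tilde G$ consists of such partitions and a symmetric set of \emph{active} pairs of clusters at each level, such that:
\begin{enumerate}
\item[(B1)] each cluster is active with at most $K$ clusters of its level;
\item[(B2)] the parents of an active pair are active;
\item[(B3)] clusters that are equal, or adjacent in $\Gamma$, are active;
\item[(B4)] $\tilde G$ is a sum of blocks, at most one for each active pair $(I,J)$ of each level. The block is supported on $I\times J$ and is given as a sum of at most $r$ outer products.
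\end{enumerate}

\begin{proposition}\label{use}
Given a block structure for $\tilde G$, a diagram with $q$ lines and with $\tilde G$ in place of $G$ can be evaluated exactly in $N(q\Delta DKr\log N)^{O(q)}$ operations. The same holds for all its rooted values together.
\end{proposition}

\begin{proposition}\label{find}
Let the problem be in standard form, let $\lambda\ge\log(N\kappa)$, and put
\[
r=\lceil C_0h^4\Delta^2\lambda\log^6N\rceil
\]
for a large absolute constant $C_0$. In $Nr^{O(1)}$ operations, with probability $1-O(N^{-4})$, one can find a matrix $\tilde G$ with a block structure of depth $D=O(\Delta\log N)$, width $12r^2$ and rank $r$, such that
\[
\max_{x,y}|\tilde G_{xy}-G_{xy}|\le\kappa N^{21}(3N^2)^De^{-\lambda}.
\]
\end{proposition}

The bound on $D$ does not involve $\lambda$. So Theorem \ref{main} follows from these two propositions and \S\ref{standard}, with $\lambda=C(qL+\Delta\log^2N)$.

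\subsection{Computing a diagram}

We prove Proposition \ref{use}. Call a condition on two sites $x,y$ a \emph{constraint of level $t$} if it reads
\[
[y]_t=f([x]_t),
\]
where $f$ is a partial map on $\cP_t$ and $(I,f(I))$ is always active.

The blocks of one level form a bipartite graph of degree at most $K$ on two copies of $\cP_t$. Greedy coloring splits it into at most $2K$ matchings. Choose a matching, and one outer product from each of its blocks. No two of these blocks share a row or a column, so their sum has the form $a(x)b(y)$ times the indicator of a constraint. Thus $\tilde G$ is a sum of at most $2Kr(D+1)$ matrices of that form.

The tensors split in a similar way. Number the neighbors of each site. A nonzero entry of a local tensor of order $d$ is determined by its first index $x$, the set of modes whose index differs from $x$, and the number of the neighbor $x'$ found in those modes. Fixing the last two gives at most $\Delta2^d$ pieces. Each piece is a weight depending on $x$, together with a constraint $x'=f(x)$ if $x'$ occurs. This is a constraint of level $0$ by (B3).

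Expand every line and every node. The diagram becomes a sum of $(\Delta DKr)^{O(q)}$ terms of the form
\begin{equation}\label{term}
\sum_{x_1,\dots,x_n\in V}\ \prod_{v=1}^n g_v(x_v)\ \prod_e\mathbf 1[\text{constraint $e$ holds}],
\end{equation}
with $n\le2q$ variables connected by $O(q)$ constraints.

To evaluate \eqref{term}, go up through the levels, keeping the variables in groups. Each group has a table, indexed by the assignments of a current cluster to each of its variables. An entry is the sum, over all sites in those clusters, of the product of the group's weights and of its constraints imposed so far. Only assignments for which these constraints can be met are stored. At the start each variable is its own group, with table $g_v$.

At level $t$, impose the constraints of level $t$ one at a time. If a constraint lies within a group, delete the entries that violate it. If it connects two groups, unite them, and form the products of the pairs of entries that satisfy it. Then move to level $t+1$ by adding together the entries with the same parents. This is valid because all remaining constraints depend only on those parents. At the end there is one group, and its table gives \eqref{term}.

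Each imposed constraint makes two clusters active at its own level, and by (B2) they stay active at every later level. The imposed constraints connect each group. By (B1), no table ever has more than $NK^{n-1}$ entries. With sorting, each step costs the size of its input and output times $(q\log (NK))^{O(1)}$. This proves the bound for the value.

The stored index sets do not depend on the weights. The computation is therefore a straight-line program in the diagonal $g$ of the root, and (F4) gives all rooted values. \qed

\subsection{Testing a cluster}\label{test}

We turn to Proposition \ref{find}. Let $\cQ$ be a partition of $V$, and let $J\in\cQ$ be adjacent to at most $r$ other clusters. The following test looks for a set $\Omega\supset J$, made of few clusters, such that $G(J,V\setminus\Omega)$ is close to a matrix of low rank.

Start with $\Omega$ equal to the union of $J$ and its adjacent clusters. Let $B$ be the set of sites of $\Omega$ that have a neighbor outside $\Omega$, and let
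\[
Y=\big(H[\Omega]^{-1}\big)(J,B).
\]
One \emph{trial} produces one of two outcomes:
\begin{enumerate}
\item[(a)] a matrix $U$ with at most $r$ orthonormal columns and $\|(\Id-UU^T)Y\|\le N^{21}e^{-\lambda}$;
\item[(b)] a set $S\subset B$ of size $r$ such that $|\det Y(R,S)|\ge e^{-3r\lambda}$ for some $R\subset J$ of size $r$.
\end{enumerate}
In case (a) the cluster \emph{passes}, and we record $\Omega_J=\Omega$ and $U_J=U$. In case (b), choose for each $u\in S$ a neighbor $u'\notin\Omega$. Add the clusters containing these neighbors to $\Omega$, and run another trial. The cluster \emph{fails} if (b) occurs $r$ times.

The block equations of $HG=\Id$ give $G(J,\Omega^c)=-Y\,H(B,\Omega^c)\,G[\Omega^c]$. So a cluster that passes satisfies
\begin{equation}\label{far}
\|(\Id-U_JU_J^T)\,G(J,V\setminus\Omega_J)\|\le\delta_0:=\kappa N^{21}e^{-\lambda}.
\end{equation}
The set $\Omega_J$ is a union of at most $1+r+r^2\le3r^2$ clusters of $\cQ$.

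A trial is a pivoted Gram--Schmidt process. By (F1) we can multiply by a fixed matrix $\tilde Y$ and by its transpose, where $\|\tilde Y-Y\|\le e^{-6r\lambda}$. Begin with $U$ empty. Draw a standard Gaussian vector $z$ and compute $\tilde Y^T(\Id-UU^T)z$. Entry $u$ is a centered Gaussian whose standard deviation is the residual norm of column $u$. With probability $1-2N^{-9}$, the size of every entry is within a factor $N^{10}$ of that norm. Take the largest entry and compute the residual of its column. If the residual norm is below $e^{-\lambda}$, then all of them are below $N^{20}e^{-\lambda}$, and we have (a). Otherwise append the normalized residual to $U$ and repeat. An empty $B$ counts as (a).

If $r$ columns are chosen, their Gram determinant is at least $e^{-2r\lambda}$. By Cauchy--Binet, one of their $r\times r$ minors has size at least $e^{-r\lambda}N^{-r/2}\ge e^{-2r\lambda}$. Since $\|Y\|\le\kappa$, replacing $\tilde Y$ by $Y$ changes this minor by at most $r(\kappa+1)^{r-1}e^{-6r\lambda}\le e^{-4r\lambda}$. This gives (b). The whole test costs $|\Omega|r^{O(1)}$ operations.

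Now draw a spanning tree $\cT$ of $\Gamma$ by (F2), with weights $w$ and $\zeta=N^{-10}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{few}
With probability at least $1-2N^{-10}$, the tree has the following property. If $\cQ$ is any partition into at most $m$ subtrees of $\cT$, then fewer than $m/(32\Delta)$ of its clusters can fail the test.
\end{lemma}

\subsection{Finding the levels}

At level $0$, give each site $J$ the matrix $U_J=1$, and let $\Omega_J$ consist of the site and its neighbors. Suppose $\cP_t$ has $m\ge2$ clusters. We maintain three properties: each cluster is a subtree of $\cT$, at most $\Delta$ edges of $\cT$ leave it, and it has at most $32\Delta N/m$ sites.

Contracting the clusters turns $\cT$ into a tree with $m$ nodes. At least half of them have degree at most $2$, so at least $m/4$ edges meet such a node. A tree of degree at most $\Delta$ splits into $\Delta$ matchings. Hence we can find a matching of at least $m/(4\Delta)$ of these edges. Merge the two clusters at the ends of each matched edge into a \emph{candidate}, and call the resulting partition $\cQ$. At most $2+\Delta-2=\Delta$ tree edges leave a candidate.

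Reject the candidates with more than $32\Delta N/m$ sites. Reject those adjacent in $\Gamma$ to more than $r$ other clusters of $\cQ$. Test the rest, and reject those that fail. Each of the three rules removes at most $m/(32\Delta)$ candidates. For the first this holds because candidates are disjoint. For the second it follows from (F3), since $\Gamma/\cQ$ is a minor of $\Gamma$. For the third it is Lemma \ref{few}.

At least $m/(8\Delta)$ candidates remain. Carry out only these merges to get $\cP_{t+1}$. Unmerged clusters keep their $\Omega_J$ and $U_J$. The three properties are preserved, and the process ends after $D=O(\Delta\log N)$ levels. Every $\Omega$ in a test has at most $3r^2\cdot64\Delta N/m$ sites, so a level costs $Nr^{O(1)}$ operations. There are at most $N$ levels, $N$ tests per level, $N$ trials per test and $N+1$ Gaussian draws per trial. The chance that any random step goes wrong is therefore $O(N^{-4})$.

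When $J$ is formed, $\Omega_J$ meets at most $6r^2$ clusters of the new level, since each cluster of $\cQ$ consists of at most two of them. Later merges cannot increase this number.

\subsection{Computing the blocks}

Define the active pairs from the top down. The pair $(V,V)$ is active at level $D$. Call an active pair $(I,J)$ of level $t$ \emph{near} if $t>0$, $I$ meets $\Omega_J$, and $J$ meets $\Omega_I$. A pair below level $D$ is active when its parents are near. Each active pair that is not near carries a block. These blocks partition $V\times V$.

A cluster is near at most $6r^2$ clusters, so (B1) holds with $K=12r^2$. Property (B2) is part of the definition. Property (B3) follows by induction from the top, because $\Omega_J$ contains $J$ and all neighbors of $J$.

Let $(I,J)$ carry a block. If it has level $0$, or if $I$ misses $\Omega_J$, then \eqref{far} shows that $G(I,J)$ is within $\delta_0$ of $G(I,J)U_JU_J^T$. Every other block is the transpose of one of these. So we only need the products $G(I,J)U_J$.

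We compute them from the top down. Suppose the blocks above level $t$ are known with entrywise error at most $\delta$, where $\delta\ge\delta_0$, and let $\tilde G_{>t}$ be their sum. The matrix $G-\tilde G_{>t}$ equals $G$ on the active pairs of level $t$, and its other entries are at most $\delta$ in size. Color the clusters with $K^2+1$ colors, so that two clusters active with a common cluster have different colors. Fix a color and an index $j\le r$. Add up the $j$th columns of the $U_J$ of that color, padded with zeros, and multiply the result by $G-\tilde G_{>t}$, using (F1).

For an active pair $(I,J)$ with $J$ of that color, the part of the product lying in $I$ is column $j$ of $G(I,J)U_J$. The error in each entry is at most $2N\delta$, including the error of the solver. Multiplying by $U_J^T$ gives the block with entrywise error at most $2N^{3/2}\delta+\delta_0\le3N^2\delta$. The block is kept in factored form.

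Starting from $\delta=\delta_0$, the final error is at most $(3N^2)^D\delta_0$. There are $r^{O(1)}$ multiplications, each costing $Nr^{O(1)}$ operations. This proves Proposition \ref{find}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{main} to each diagram, taking medians of repeated runs to lower the failure probability. For the determinant, put $t_*=N\kappa/\epsilon$ and write
\[
\log\det H=\log\det(H+t_*\Id)-\int_0^{t_*}\tr\,(H+t\Id)^{-1}\,dt .
\]
The first term is within $\epsilon$ of $N\log t_*$. The integrand is a diagram with one line for the attractive matrix $H+t\Id$. Cut the range at the points $2^j/\kappa$, $j\ge0$. Each of the $O(L)$ intervals is at least its own length away from the poles of the integrand. Gaussian quadrature with $O(L)$ nodes per interval then has total error at most $\epsilon$. Rescaling $\epsilon$ finishes the proof.
\end{proof}

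\section{Examples and Counterexamples}

\subsection{An example: disease counts on a map}

Let the count in region $i$ be Poisson with mean $E_ie^{y_i}$. Give $y$ the prior penalty $\frac12\sum w_{ij}(y_i-y_j)^2$, summed over regions that share a border, with any weights $w_{ij}>0$ \cite{BYM}. Put $m_i=E_ie^{\hat y_i}$. Then $H=\cL+\diag(m)$ is attractive, and each higher derivative is a diagonal tensor with diagonal $m$. Theorem \ref{main} evaluates, among others,
\[
\frac1{12}\sum_{i,j}m_im_jG_{ij}^3,\qquad
\frac1{24}\sum_{i,j,k,l}m_im_jm_km_l\,G_{ij}G_{ik}G_{il}G_{jk}G_{jl}G_{kl},\qquad
-\sum_jm_jG_{ij}^3 .
\]
The first is term IIIb and the second is part of $c_2$. The third is the leading term of the third cumulant of $y_i$, and it is obtained for all $i$ at once. An independent random effect for each region adds a pendant site, so the graph stays planar.

\subsection{The need for both assumptions}

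We prove Theorem \ref{hard}. The first step encodes cliques in $c_k$ for a dense attractive matrix.

Let $Z$ be a graph on $n$ vertices and let $s\ge4$. For an integer $1\le u\le s^2$, take the sites to be the triples $(a,x,j)$ with $1\le a\le s$, $x$ a vertex of $Z$, and $1\le j\le u$. Call $a$ the color of the site. For a pair of distinct colors $e=\{a,b\}$, let $Z_e$ be the adjacency matrix that joins $(a,x,j)$ to $(b,y,j')$ whenever $xy$ is an edge of $Z$. Put
\[
H^*=\Id-\sum_e\mu_eZ_e,\qquad G^*=\sum_{i\ge0}\Big(\sum_e\mu_eZ_e\Big)^i ,
\]
with small $\mu_e\ge0$. Let the derivative of order $s-1$ be the diagonal tensor of ones, and let the other derivatives above order two vanish. Take $k=\binom s2-s$. Every diagram that contributes to $c_k$ has $s$ nodes, so all have the same sign.

Consider the coefficient of $\prod_e\mu_e$ in $c_k$. Expanding $G^*$ replaces each line by a path, where a path of length zero identifies its ends. Each term thus gives a connected graph $Q$ with exactly one edge labeled $e$ for every $e$. The term counts the maps from the vertices of $Q$ to the sites that send edge $e$ to an edge of $Z_e$. This count is $u^{|V(Q)|}$ times its value at $u=1$.

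All $s$ colors must appear, so the count vanishes if $|V(Q)|<s$. If $|V(Q)|=s$, it vanishes unless $Q$ is $K_s$ with its natural labels, and then it equals $u^s s!$ times the number of $s$-cliques. That case does occur, from the diagram $K_s$. The coefficient is therefore a polynomial in $u$ of degree less than $s^2$, and its $u^s$ term is the number of cliques times a nonzero constant depending only on $s$.

Interpolation in $u$ extracts that term. The coefficient of $\prod_e\mu_e$ is found from the mixed difference over $\mu_e\in\{0,\mu\}$. The coefficients of total degree $i$ in $c_k$ sum in absolute value to $O_s(n^s(2s^3n)^i)$, so the difference quotient has error $\mu\, n^{O_s(1)}$. It suffices to take $\mu$ and $\epsilon$ to be $n^{-O_s(1)}$.

So the cliques can be counted from $O_s(1)$ values of $c_k$. In each of them $H^*$ is diagonally dominant, has size $n'=O_s(n)$, and has eigenvalues in $[\frac12,2]$. We now find $H$ in the given class, with $N=O_s(n^2)$ and $\kappa=n^{O_s(1)}$, whose inverse has a principal submatrix within $n^{-O_s(1)}$ of $G^*$. Placing the tensor on those sites then proves the theorem.

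For (i), use the $n'\times n'\times2$ grid. Row $a$ of the first layer and column $a$ of the second form a connected set, and these sets are the branch sets of a $K_{n'}$ minor. Lemma \ref{minor} gives $H$.

For (ii), write $G^*=AA^T$ and lay out an $n'\times n'$ array of square cells. A standard Gaussian $\xi_a$ enters row $a$ from the west, and zero enters each column from the north. Cell $(a,b)$ has a west input $x$ and a north input $z$. Its center, east and south variables are
\[
c=x+z,\qquad x'=c-z,\qquad z'=c-(1-A_{ba})x .
\]
Add independent $N(0,\sigma^2)$ noise to each of these equations and to the zero inputs. Let $H$ be the precision matrix of all the variables. It couples only variables that occur in a common equation. This gives three triangles per cell, which can be drawn without crossings, and the degree is at most $5$. Apart from noise, $x'=x$ and $z'=z+A_{ba}x$. Every variable therefore depends on each input and each noise term with a bounded coefficient. The outputs along the south side have covariance $G^*+O(n'^2\sigma^2)$ entrywise, and $\kappa$ is polynomial in $n/\sigma$. Take $\sigma=n^{-O_s(1)}$. \qed

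\section{Discussion}

On a planar field with attractive interactions, every term of the Laplace series can be computed in nearly linear time, for the likelihood and for all marginals. Small separators and a fast linear solver do not explain this, since the two-layer grid of Theorem \ref{hard} has both. The proof uses the signs, to express minors of $G$ by paths with positive weights. It uses the excluded minor to force such paths to meet.

The result has several limits. It concerns the cost of the terms and says nothing about the error of truncating the series. The powers of the logarithm are large, and the algorithm has not been implemented. It does not contain the result of \cite{Till}, which is exact and allows several variables per time point with any signs. Mat\'ern priors of higher smoothness are not attractive, although Proposition \ref{use} applies to any model for which a block structure is available. The proof leaves open whether the degree bound can be removed for general graphs with an excluded minor.

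\section{Appendix: Why few clusters fail}

This section proves Lemma \ref{few}, with the problem in standard form. Each trial with outcome (b) yields a random family of $r$ disjoint paths. We show that paths from two such families rarely meet, and that they rarely meet a path in $\cT$. If many clusters failed, these paths could be assembled into a $K_h$ minor.

\subsection{Families of paths}

Since $\sum_i\chi_i=\mathbf 1^TH\mathbf 1\ge N/\kappa$, some site $o$ has $\chi_o\ge1/\kappa$. Remove all other connections to the ground, and put
\[
H_0=\cL+\chi_oe_oe_o^T\preceq H,\qquad G_0=H_0^{-1}.
\]
Every site is joined to the ground by at most $N$ resistors in series, each of resistance at most $\kappa$. So the entries of $G_0$ are at most $N\kappa$.

A \emph{family} $\rho$ is a set of directed simple paths in $\Gamma$ with no site in common. A single site counts as a path. Let $|\rho|$ be the number of paths, $V(\rho)$ the set of their sites, and $w(\rho)$ the product of their edge weights. Define
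\[
\nu(\rho)=w(\rho)\det G_0[V(\rho)]=w(\rho)\,\frac{\det H_0[V\setminus V(\rho)]}{\det H_0}.
\]
The two forms agree by Jacobi's identity for complementary minors. Write $\rho:R\to S$ if the set of starting sites is $R$ and the set of final sites is $S$.

\begin{lemma}\label{expand}
If $R,S\subset\Omega\subset V$ and $|R|=|S|$, then
$\big|\det\big(H[\Omega]^{-1}\big)(R,S)\big|\le\sum_{\rho:R\to S}\nu(\rho)$.
\end{lemma}

\begin{proof}
By Jacobi's identity the minor is $\pm\det H(\Omega\setminus S,\Omega\setminus R)/\det H[\Omega]$. Expand the numerator over bijections from $\Omega\setminus S$ to $\Omega\setminus R$. A bijection with a nonzero term consists of a family $\rho:R\to S$ in $\Omega$ and a permutation of the remaining sites. After summing over the permutation, $\rho$ contributes
\[
\pm w(\rho)\frac{\det H[\Omega\setminus V(\rho)]}{\det H[\Omega]}=\pm w(\rho)\det\big(H[\Omega]^{-1}\big)[V(\rho)].
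\]
This is at most $\nu(\rho)$ in size, because $H[\Omega]^{-1}\preceq G[\Omega]\preceq G_0[\Omega]$.
\end{proof}

Consider the random walk that steps from $x$ to $y$ with probability $w_{xy}/(H_0)_{xx}$, and is killed at $o$ with the remaining probability. The \emph{weight} of a finite walk ending at $y$ is the product of its step probabilities divided by $(H_0)_{yy}$. By the Neumann series, the walks from $x$ to $y$ within a set $\Omega$ have total weight $(H_0[\Omega]^{-1})_{xy}$.

Let $\gamma=(\gamma_0,\dots,\gamma_n)$ be a path disjoint from $\rho$, and let $\Omega_j$ be the complement of $V(\rho)\cup\{\gamma_0,\dots,\gamma_{j-1}\}$. Cramer's rule gives
\begin{equation}\label{lerw}
\frac{\nu(\rho\cup\{\gamma\})}{\nu(\rho)}=w(\gamma)\prod_{j=0}^n\big(H_0[\Omega_j]^{-1}\big)_{\gamma_j\gamma_j}.
\end{equation}
This is the total weight of the walks that avoid $V(\rho)$ and have chronological loop erasure $\gamma$. Indeed, such a walk splits uniquely into the steps of $\gamma$ and one closed walk at each $\gamma_j$ within $\Omega_j$, and its weight factors accordingly.

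\subsection{Families rarely meet}

For two families $\rho$ and $\beta$, let $X(\rho,\beta)$ be the number of pairs $(\gamma,\gamma')\in\rho\times\beta$ that share a site. Put $\Lambda=14N^3\kappa$.

\begin{lemma}\label{cross}
For all integers $a,b\ge0$,
\[
\mathcal Z(a,b):=\sum_{|\rho|=a}\ \sum_{|\beta|=b}\nu(\rho)\nu(\beta)\,2^{X(\rho,\beta)/4}\le\Lambda^{a+b}.
\]
\end{lemma}

\begin{proof}
Let $\gamma\in\rho$ and $\gamma'\in\beta$. Say that $\gamma$ \emph{pays for} $\gamma'$ if they share a site from which the random walk reaches $V(\beta)\setminus\gamma'$ strictly before $V(\rho)\setminus\gamma$ with probability at most $1/2$. Define when $\gamma'$ pays for $\gamma$ by exchanging the two families. The two events in question are disjoint, so in each intersecting pair at least one path pays.

There are thus at least $X$ payments, while the numbers of paths met add up to $2X$ over both families. If $a+b>0$, it follows that some path pays for at least half of the paths it meets.

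Suppose this path is $\gamma\in\rho$, and that it makes $j(\gamma)$ payments. With $\rho'=\rho\setminus\{\gamma\}$,
\[
2^{X(\rho,\beta)/4}\le2^{X(\rho',\beta)/4}\,2^{j(\gamma)/2}.
\]
Fix $\rho'$ and $\beta$. Mark a site of a path $\gamma'\in\beta$ if the walk from that site reaches $V(\beta)\setminus\gamma'$ strictly before $V(\rho')$ with probability at most $1/2$. The marks do not depend on $\gamma$. Every walk with loop erasure $\gamma$ visits marked sites on at least $j(\gamma)$ different paths of $\beta$.

Stop the random walk each time it first visits a marked site on a new path. To be stopped again without entering $V(\rho')$, it must reach another path of $\beta$ before $V(\rho')$. This has conditional probability at most $1/2$. So it is stopped $j$ times before entering $V(\rho')$ with probability at most $2^{1-j}$. There are $N$ starting sites, and all continuations from any one site have total weight at most $N^2\kappa$. Hence the walks that avoid $V(\rho')$ and visit marked sites on at least $j$ paths have total weight at most $2^{1-j}N^3\kappa$. By \eqref{lerw},
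\[
\sum_\gamma\frac{\nu(\rho'\cup\{\gamma\})}{\nu(\rho')}\,2^{j(\gamma)/2}\le N^3\kappa\sum_{j\ge0}2^{1-j/2}\le\Lambda/2 .
\]
The same argument applies when the chosen path is in $\beta$. Therefore
\[
\mathcal Z(a,b)\le\tfrac12\Lambda\,\big(\mathcal Z(a-1,b)+\mathcal Z(a,b-1)\big),
\]
where terms with a negative argument are zero. Since $\mathcal Z(0,0)=1$, induction finishes the proof.
\end{proof}

\begin{lemma}\label{tree}
With probability at least $1-2N^{-10}$, every family $\beta$ of paths in $\cT$ satisfies, for all $a\ge1$,
\[
\sum_{|\rho|=a}\nu(\rho)\,2^{X(\rho,\beta)/4}\le N^{12+|\beta|}\Lambda^{a+|\beta|}.
\]
\end{lemma}

\begin{proof}
The empty family is covered by Lemma \ref{cross}. Suppose first that $\cT$ has the exact law in (F2). Let $H_0/\beta$ be the matrix of the network in which each path of $\beta$ is contracted to one site. By the matrix-tree theorem,
\[
\Pr(\beta\subset\cT)=w(\beta)\det(H_0/\beta)/\det H_0 .
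\]
The diagonal entry for a contracted path $\gamma$ is $\mathbf 1_\gamma^TH_0\mathbf 1_\gamma\le N$. Fischer's inequality gives $\det(H_0/\beta)\le N^{|\beta|}\det H_0[V\setminus V(\beta)]$, so $\Pr(\beta\subset\cT)\le N^{|\beta|}\nu(\beta)$.

Sum the left side of the claim over all $\beta\subset\cT$ with $b$ paths. By Lemma \ref{cross}, this sum has expectation at most $N^b\Lambda^{a+b}$. Markov's inequality and a union bound over $1\le a,b\le N$ give failure probability at most $N^{-10}$. Approximate sampling adds another $N^{-10}$.
\end{proof}

Fix a tree with this property. A trial with outcome (b) supplies sets $R$ and $S$. Its \emph{linkage} is a random family $\rho:R\to S$, chosen with probability proportional to $\nu(\rho)$. By Lemma \ref{expand}, the normalizing sum is at least $e^{-3r\lambda}$. We have $\log\Lambda\le C\lambda$, and $2^{\E X/4}\le\E\,2^{X/4}$ by Jensen's inequality. Lemmas \ref{cross} and \ref{tree} now give
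\begin{equation}\label{means}
\E X(\rho,\rho')\le Cr\lambda,\qquad \E X(\rho,\beta)\le C(r+|\beta|)\lambda .
\end{equation}
Here $\rho$ and $\rho'$ are independent linkages, from the same trial or from different ones, and $\beta$ is any fixed family in $\cT$.

\subsection{How to build a clique minor}

Suppose that at least $m/(32\Delta)$ clusters of $\cQ$ fail. In particular $r\le N$. We will find a $K_h$ minor in $\Gamma$.

\emph{A dense multigraph.} Take the clusters as vertices. For each failing $J$, each of its $r$ trials, and each $u$ in the set $S$ of that trial, join $J$ to the cluster containing $u'$. The \emph{leg} of this edge is the path ending at $u$ in the linkage of that trial. It starts in $J$ and ends next to $u'$. The number of edges $E$ satisfies $r^2m/(32\Delta)\le E\le N^3$. The test of $J$ reaches a given cluster in only one trial, since that cluster is then added to $\Omega$. So no two clusters are joined by more than $2r$ edges.

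\emph{A well-connected part.} Put $\phi=1/(4\log_2(2E))$. The volume of a set of vertices is the sum of their degrees within the current part. Starting from the whole multigraph, split a part whenever it has a cut with fewer edges than $\phi$ times the volume of the smaller side. Charge the lost edges to the edge ends on that side. An edge end is charged at most $\phi$ at a time, and the volume of its part is at least halved each time. So at most $E/2$ edges are lost.

After isolated vertices are removed, some final part has $n\ge1$ vertices, $E'\ge r^2n/(64\Delta)$ edges, and conductance at least $\phi$. We work in that part. Let $\pi$ be proportional to degree, so that
\[
\frac1{2N^3}\le\pi(I)\le\frac{2rn}{2E'}\le\frac{64\Delta}{r}.
\]
By Cheeger's inequality \cite{LP}, the lazy random walk $P$ has spectral gap at least $\phi^2/8$. Hence there is $\tau=O(\log^3N)$ with $P^\tau(I,J)\ge\pi(J)/2$ for all $I$ and $J$.

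\emph{Routes.} A route from $I$ to $J$ is the loop erasure of a lazy walk of $\tau$ steps from $I$, conditioned to end at $J$. Let $I$ and $J$ be independent with law $\pi$. The law of the conditioned walk is then at most twice the law of the stationary walk. So the route uses a given edge with probability at most $\tau/E'$. It visits a cluster $I'$ with probability $p_{I'}\le2(\tau+1)\pi(I')$. Also, the edges of our part come from at most $rn$ trials. With $p=256\Delta\tau/r$ we get
\begin{equation}\label{loads}
p_{I'}\le p,\qquad\sum_{I'}p_{I'}\le2\tau,\qquad rn\cdot\frac{\tau}{E'}\le p .
\end{equation}

Fix an anchor site in each cluster. To \emph{realize} a route in $\Gamma$, draw fresh independent linkages and take the legs of its edges. Each visited cluster then has an entry site and an exit site. Each of these is the start of a leg, a site $u'$, or the anchor at an end of the route. Join the two by their path in $\cT$, which stays inside the cluster. The legs and these tree paths form a connected set that contains the anchors of $I$ and $J$.

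\emph{Two realizations rarely meet.} Take two independent realizations, each with independent ends of law $\pi$. They can meet in three ways.

Two tree paths can meet only if both routes visit the same cluster. By \eqref{loads} this has probability at most $\sum p_{I'}^2\le2\tau p$.

For two legs, note that the routes are independent of the linkages. Summing over pairs of trials and using \eqref{means} bounds the probability by $(rn)^2(\tau/E')^2Cr\lambda\le Cp^2r\lambda$.

Lastly, a leg of one realization may meet a tree path of the other. Let $\beta_{I'}$ have the law of the tree path in $I'$, given that $I'$ is visited. Form a random family $\beta$ by including each $\beta_{I'}$ independently with probability $p_{I'}/p$. Its paths lie in distinct clusters, so it is a family in $\cT$, and $\E|\beta|\le2\tau/p$. For an independent linkage $\rho$, \eqref{means} gives
\[
\sum_{I'}p_{I'}\,\E X(\rho,\{\beta_{I'}\})=p\,\E X(\rho,\beta)\le C\lambda(pr+\tau).
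\]
Multiplying by $\tau/E'$ and summing over the trials bounds the probability by $C\lambda p(pr+\tau)$.

In all, the two realizations meet with probability at most $C\Delta^2\tau^2\lambda/r$. This is less than $1/(2h^4)$ when $C_0$ is large enough.

\emph{The minor.} Replace each edge of $K_h$ by a path of three edges. Assign independent clusters of law $\pi$ to the vertices of the resulting graph. Given these, realize a route for each edge independently. Edges with no common end receive independent realizations, and there are fewer than $2h^4$ such pairs. So there is an outcome in which every such pair of realizations is disjoint.

For an original vertex $v$ of $K_h$, let $B_v$ be the union of the realizations of the edges at $v$. The sets $B_v$ are connected and pairwise disjoint. The realization of the middle edge between $v$ and $v'$ meets $B_v$ and $B_{v'}$. It meets no other $B_{v''}$ and no other middle realization. It therefore contains a path from $B_v$ to $B_{v'}$ whose interior avoids all these sets, and the paths for different pairs are disjoint. This is a $K_h$ minor of $\Gamma$, contrary to assumption. Lemma \ref{few} is proved. \qed

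\end{document}
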